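# Finite-sample bias and variance of the mismatched divergence for bounded kernel classes and linear classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mismatched universal detector is based on a statistic $U$ that approximates divergence by optimizing over a function class. Huang, Unnikrishnan, Meyn, Veeravalli and Surana showed that, for a fixed $d$-dimensional linear class on a fixed finite alphabet, the null mean and variance of $nU$ both tend to $d/2$ as the sample size $n$ grows. We prove finite-sample versions of this law for i.i.d. observations under the null hypothesis:

(i) Let the class be a ball in the Hilbert space of a bounded kernel, on any alphabet, and let $B$ bound its centered functions. For every $n$, the mean of $nU$ is $d_1/2+O(1+B^2)$ and its standard deviation is $\sqrt{d_2/2}+O(1+B^{3/2})$. Here $d_1,d_2$ are explicit effective dimensions and the implied constants are absolute. Nothing is assumed about eigenvalues or eigenfunctions, and neither exponent of $B$ can be lowered.

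(ii) For the unconstrained linear class on a finite alphabet we obtain explicit error bounds. If the maximal leverage is $O(d)$ and letter probabilities are at least inverse polynomial in $n$, the variance is asymptotic to $d/2$ whenever $d=o(n^{3/4})$. The exponent $3/4$ is sharp.

## I. INTRODUCTION

Suppose that i.i.d. observations $Z_1,\dots,Z_n$ take values in a space $\mathsf Z$, and that we must decide whether their marginal is a given distribution $\pi^0$. No model is available for the alternative. The detector of [1] selects a function class $\mathcal F$ and compares the following statistic with a threshold:

$$U(\Gamma^n)=\sup_{f\in\mathcal F}\big(\Gamma^n(f)-\log\pi^0(e^f)\big),$$

where $\Gamma^n$ is the empirical distribution. When $\mathsf Z$ is finite and $\mathcal F$ is a non-degenerate linear class of dimension $d$, it is shown in [1, Prop. 3.2] that under $\pi^0$,

$$\lim_{n\to\infty}n\mathsf E[U(\Gamma^n)]=\lim_{n\to\infty}n^2\operatorname{Var}[U(\Gamma^n)]=\tfrac12d. \tag{1}$$

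The detector is intended for large alphabets and rich classes, but (1) does not say how large $n$ must be. Nor does it apply to kernel classes, whose study is proposed in the conclusions of [1]. We obtain the following results.

(i) The main result, Prop. 3.1, extends (1) to every ball of a bounded kernel, on every alphabet and at every sample size. The additive error depends only on a uniform bound on the functions. For a fixed ball the error therefore stays bounded, even as the effective dimension diverges.

(ii) Prop. 3.3 treats the original statistic on a finite alphabet. It implies (1) with rates. Under the conditions in the abstract, it allows $d=o(n/\log n)$ for the bias and $d=o(n^{3/4})$ for the variance.

(iii) Prop. 3.5 shows that the exponents in (i), and the exponent $3/4$ in (ii), are optimal.

The analysis of [1] is developed further in [2], still with a finite alphabet and finitely many parameters. Since $nU$ is a log-likelihood ratio, the closest other work concerns Wilks' theorem. Portnoy [3] obtained the chi-square approximation in exponential families for $d=o(n^{2/3})$ under moment conditions, and explicit distributional bounds appear in [4]. Bounds that are free of regularity conditions, and accurate up to constant factors, are known for ordinary divergence [5] and for logistic regression [6].

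In infinite dimension, Spokoiny [7] gives high-probability expansions of penalized likelihoods under smoothness conditions. The remainder there is small when the cube of the effective dimension is $o(n)$; see also [8]. Wilks-type limits for smoothing models are proved in [9], [10], and for densities in Sobolev spaces in [11]. Prop. 3.1 needs no condition on the spectrum or on the growth of the effective dimension, and it controls the moments themselves.

Kernel relaxations of divergence are studied in [12], and are calibrated by permutation in [13]. The quadratic statistic in our proofs is of the type used in [14], [15].

## II. MISMATCHED DIVERGENCE AND EFFECTIVE DIMENSION

### A. Notation

Let $\mathsf Z$ be a measurable space, $\mathsf H$ a separable real Hilbert space, and $\psi\colon\mathsf Z\to\mathsf H$ a bounded measurable map. We write $f_r=\langle r,\psi\rangle$, and $\mu(f)$ for the integral of $f$ with respect to $\mu$. The observations are i.i.d. with marginal $\pi^0$ throughout.

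Adding a constant vector to $\psi$ does not change $U$, so we assume $\pi^0(\psi)=0$. The covariance $\Sigma=\pi^0(\psi\otimes\psi)$ is assumed non-zero, and its positive eigenvalues are denoted $\{\sigma_j\}$. After discarding a null set, we may take $\mathsf H$ to be the closure of the range of $\Sigma$.

The letter $K$ denotes an absolute constant that may change from line to line, and $\operatorname{sd}$ denotes standard deviation.

### B. Function classes

*1) Kernel class:* This is

$$\mathcal F=\{f_r:\|r\|\le1\},\qquad\text{with}\quad B=\sup_z\|\psi(z)\|=\sup_{f\in\mathcal F}\|f\|_\infty.$$

A ball of any radius in a separable reproducing kernel Hilbert space with bounded measurable kernel takes this form, after rescaling and centering. Some constraint on $r$ is needed in infinite dimension. For example, if $\pi^0$ is uniform on $[0,1]$ and the span is dense in $C[0,1]$, then the unconstrained statistic equals $D(\Gamma^n\|\pi^0)=\infty$.

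Define

$$\lambda_n=\inf\Big\{\lambda>0:\sum_j\frac{\sigma_j}{(\sigma_j+\lambda)^2}\le n\Big\},\qquad \alpha_j=\frac{\sigma_j}{\sigma_j+\lambda_n},$$

$$d_1=\sum_j\alpha_j(2-\alpha_j),\qquad d_2=\sum_j\alpha_j^2.$$

These are two of the classical degrees of freedom of a linear smoother [16], evaluated at $\lambda_n$. If $\Sigma$ has finite rank $d$ and $n\ge\operatorname{tr}\Sigma^{-1}$, then $\lambda_n=0$ and $d_1=d_2=d$.

*2) Linear class:* Here $\mathsf Z$ is finite, $\mathsf H=\mathbb R^d$, $\Sigma>0$, and $\mathcal F=\{f_r:r\in\mathbb R^d\}$, as in (1). After removing letters of probability zero, denote the smallest probability and the *maximal leverage* by

$$p=\min_z\pi^0(z),\qquad L=\max_z\psi(z)^\intercal\Sigma^{-1}\psi(z).$$

Averaging over $\pi^0$ shows that $L\ge d$.

## III. BIAS AND VARIANCE

### A. Kernel class

**Proposition 3.1:** For every $\pi^0$, every kernel class, and every $n\ge1$,

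$$\big|n\mathsf E[U(\Gamma^n)]-\tfrac12d_1\big|\le K(1+B^2), \tag{2}$$

$$\big|n\operatorname{sd}[U(\Gamma^n)]-\sqrt{d_2/2}\,\big|\le K(1+B^{3/2}). \tag{3}$$

The proof also gives the limits needed to set a threshold.

**Corollary 3.2:** Fix $\pi^0$ and a kernel class. If $\Sigma$ has finite rank $d$, then (1) holds. Otherwise $d_1\ge d_2\to\infty$, and

$$n\mathsf E[U(\Gamma^n)]=\tfrac12d_1+O(1),\qquad n^2\operatorname{Var}[U(\Gamma^n)]=\tfrac12d_2+O(\sqrt{d_2}),$$

$$\frac{nU(\Gamma^n)-d_1/2}{\sqrt{d_2/2}}\Rightarrow N(0,1).$$

The equality of bias and variance in (1) need not persist in infinite dimension. Suppose that $\sigma_j\sim cj^{-\gamma}$ with $\gamma>1$. Then

$$\sum_j\alpha_j^q\sim(c/\lambda_n)^{1/\gamma}\int_0^\infty(1+x^\gamma)^{-q}dx,\qquad q=1,2,$$

and the second integral is $1-1/\gamma$ times the first. Hence $d_2/d_1\to(\gamma-1)/(\gamma+1)$, and both dimensions are of order $n^{1/(\gamma+1)}$. For $\gamma<2$ we have $d_1^3/n\to\infty$, and the error in (2) is still bounded.

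### B. Linear class

**Proposition 3.3:** For a linear class on a finite alphabet and any $n\ge L$, put $\rho=(n/p)^3e^{-n/(10L)}$. Then

$$\big|n\mathsf E[U(\Gamma^n)]-\tfrac12d\big|\le K\Big(\frac{Ld}n+\rho\Big), \tag{4}$$

$$\big|n\operatorname{sd}[U(\Gamma^n)]-\sqrt{d/2}\,\big|^2\le K\Big(\frac{Ld}n+\frac{L^3d^2}{n^3}+\rho\Big). \tag{5}$$

For a fixed model both right-hand sides are $O(1/n)$, which recovers (1). The model may also grow with $n$.

**Corollary 3.4:** Consider linear classes with $L=O(d)$ and $\log(1/p)=O(\log n)$.

(i) If $d=o(n/\log n)$, then $n\mathsf E[U(\Gamma^n)]\sim d/2$.

(ii) If $d=o(n^{3/4})$, then $n^2\operatorname{Var}[U(\Gamma^n)]\sim d/2$. If also $d\to\infty$, then $n(U-\mathsf EU)/\sqrt{d/2}\Rightarrow N(0,1)$.

### C. Sharpness

**Proposition 3.5:** The following hold with an absolute constant $c>0$.

(i) There are kernel classes with $B\to\infty$ for which the left side of (2) is at least $cB^2$.

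(ii) Let $d=d_n$ satisfy $d/n^{3/4}\to\infty$ and $d/n\to0$. There are linear classes with $L=O(d)$ and $1/p=O(d)$ such that, for large $n$,

$$n^2\operatorname{Var}[U(\Gamma^n)]\ge c\,d^3/n^{3/2}.$$

In particular, $n^2\operatorname{Var}[U(\Gamma^n)]/d\to\infty$.

(iii) There are kernel classes with $B\to\infty$ for which the left side of (3) is at least $cB^{3/2}$.

## IV. PROOFS

We compare $nU$ with a quadratic form. A dual solution bounds $nU$ from above, and the duality gap controls the variance of the remainder. Given this control, a lower bound that holds with probability one half is enough to determine the mean.

### A. The quadratic approximation

Write $\nu=n\pi^0$, $X_i=\psi(Z_i)$, $\varphi(x)=e^x-1-x$, and

$$S=\sum_iX_i,\qquad C=n\Sigma,\qquad \widehat C=\sum_iX_i\otimes X_i.$$

With $\Lambda(r)=\log\pi^0(e^{f_r})$, the statistic $W=nU(\Gamma^n)$ is the supremum of $J(r)=\langle r,S\rangle-n\Lambda(r)$ over the class.

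For $t\ge0$, where $t=0$ is allowed only in finite rank, define

$$A=A_t=(C+t)^{-1},\qquad \tilde r=AS,\qquad h=f_{\tilde r},\qquad Q_t=\tfrac12\langle S,AS\rangle+\tfrac t2,$$

$$k(z,z')=\langle\psi(z),A\psi(z')\rangle,\qquad \ell(z)=k(z,z),\qquad\beta=\nu(\ell^2),\qquad\theta(t)=\operatorname{tr}(CA^2).$$

We also use the norm $\|\delta\|_t^2=\nu(f_\delta^2)+t\|\delta\|^2$. Cauchy–Schwarz and $ACA\preceq A$ give

$$k(z,z')^2\le\ell(z)\ell(z'),\qquad f_\delta(z)^2\le\ell(z)\|\delta\|_t^2,\qquad\nu(k(z,\cdot)^2)\le\ell(z). \tag{6}$$

Since $\ell\le B\|A\psi\|$, we have

$$\beta\le B^2\theta(t). \tag{7}$$

The definition of $\lambda_n$ makes $\theta(t)\le1$ for $t\ge n\lambda_n$. This is why the errors in Prop. 3.1 do not depend on the dimension.

For a bounded self-adjoint operator $M$, separating diagonal and off-diagonal terms gives

$$\operatorname{Var}\langle S,MS\rangle=2(1-\tfrac1n)\operatorname{tr}((CM)^2)+n\operatorname{Var}\langle X_1,MX_1\rangle. \tag{8}$$

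As $\operatorname{tr}((CA)^2)\le\nu(\ell)^2\le n\beta$, it follows that

$$\big|\operatorname{Var}Q_t-\tfrac12\operatorname{tr}((CA)^2)\big|\le\beta/2. \tag{9}$$

We use two forms of the Efron–Stein inequality [17, Thm. 3.1]. The variance of $F=F(Z_1,\dots,Z_n)$ is at most $\sum_i\mathsf E[(F-F^{(i)})_+^2]$, where $F^{(i)}$ is obtained by resampling $Z_i$. It is also at most $\sum_i\mathsf E[(F-F_i)^2]$, for any functions $F_i$ not depending on $Z_i$.

**Lemma 4.1:** Suppose $\sup\ell\le1$, and put $V=\nu(h^4e^{2|h|})$. Then

$$\mathsf E[V^2]\le K\beta^2,\qquad|\mathsf E\nu(h^3)|\le\beta,\qquad\operatorname{Var}\nu(h^3)\le K\beta.$$

*Proof:* Write $h=\sum_ik_i$ with $k_i=k(Z_i,\cdot)$. By (6), when $\ell(z)>0$ the variable $h(z)/\sqrt{\ell(z)}$ is a sum of independent centered terms, each bounded by one, with total variance at most one. Its moment generating function is therefore at most $e^{\varphi(|x|)}$. This gives $\mathsf E[h(z)^8e^{4|h(z)|}]\le K\ell(z)^4$, and Minkowski's integral inequality yields the first bound.

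For the second, $\mathsf E\nu(h^3)=\iint k^3\,d\nu\,d\nu$, and by (6),

$$\iint|k|^3\,d\nu\,d\nu\le\iint\tfrac12\big(\ell(z)+\ell(z')\big)k(z,z')^2\,\nu(dz)\nu(dz')\le\beta. \tag{10}$$

For the third, put $h_1=h-k_1$, which is independent of $k_1$. Then

$$\nu(h^3)-\nu(h_1^3)=3\nu(h_1^2k_1)+3\nu(h_1k_1^2)+\nu(k_1^3).$$

The operator on $L^2(\nu)$ with kernel $k$ has norm $\|CA\|\le1$. Hence $n\mathsf E[\nu(h_1^2k_1)^2]\le\mathsf E\nu(h_1^4)\le K\beta$. Since $\nu(k_1^2)\le1$, Cauchy–Schwarz gives $n\mathsf E[\nu(h_1k_1^2)^2]\le n\mathsf E\nu(h_1^2k_1^2)\le\beta$. Finally, $|\nu(k_1^3)|\le\ell(Z_1)$, so $n\mathsf E[\nu(k_1^3)^2]\le\beta$. Now apply Efron–Stein. ∎

**Lemma 4.2:** If $\epsilon\ge\sup\ell$ and $x=1/(4\epsilon)$, then

$$\mathsf P\{\widehat C\not\preceq2(C+t)\}\le\frac\beta\epsilon\,\frac x{\varphi(x)}.$$

*Proof:* We use the matrix Bernstein inequality of [18, Thm. 4]. Let $M_i$ be independent centered symmetric matrices with $\lambda_{\max}(M_i)\le b$, and suppose $\sum\mathsf EM_i^2$ has norm at most $v$ and trace at most $v'$. Then

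$$\mathsf P\Big\{\lambda_{\max}\Big(\sum M_i\Big)>\sqrt{2vx}+bx/3\Big\}\le\frac{v'}v\,\frac x{\varphi(x)}.$$

The bound passes to $\mathsf H$ through increasing finite-dimensional compressions.

Take $M_i=A^{1/2}(X_i\otimes X_i-\Sigma)A^{1/2}$, with $b=v=\epsilon$ and $v'=\beta$. The threshold is less than one, while $\widehat C\not\preceq2(C+t)$ implies $\lambda_{\max}(\sum M_i)>1$. ∎

**Lemma 4.3:** Let $Y=W-Q_t$. At any sample for which the supremum defining $W$ is attained at $\hat r=\tilde r+\delta$,

$$\sum_i\mathsf E\big[(Y-Y^{(i)})_+^2\mid Z_1,\dots,Z_n\big]\le2\langle\delta,(C+\widehat C)\delta\rangle+4\sum_i\ell(Z_i)^2+4\beta.$$

*Proof:* Denote resampled quantities by primes. Using $\hat r$ in the resampled problem gives $W-W^{(i)}\le\langle\hat r,X_i-X_i'\rangle$. Expanding the quadratic $Q_t$ then gives

$$Y-Y^{(i)}\le\langle\delta,X_i-X_i'\rangle+\ell(Z_i)+\ell(Z_i').$$

Square the positive part, integrate over $Z_i'$, and sum. ∎

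### B. Primal and dual bounds

**Lemma 4.4:** If $r=\tilde r+\delta$ and $\|f_\delta\|_\infty\le1$, then

$$J(r)\ge Q_t-\tfrac16\nu(h^3)-\tfrac t2(1-\|r\|^2)-K\big(V+\|\delta\|_t^2\big).$$

*Proof:* Put $\chi(x)=\varphi(x)-x^2/2$. From $\log x\le x-1$ we have $n\Lambda(r)\le\nu(\varphi(f_r))$. Completing the square gives

$$J(r)\ge Q_t-\tfrac12\|\delta\|_t^2-\tfrac t2(1-\|r\|^2)-\nu(\chi(h+f_\delta)).$$

Taylor's theorem gives $|\chi(x)-x^3/6|\le x^4e^{|x|}$. Since $\chi'=\varphi$, for $|u|\le1$ we also have

$$|\chi(x+u)-\chi(x)|\le K|u|(x^2+u^2)e^{|x|}\le K(x^4e^{2|x|}+u^2).$$

Apply these bounds with $x=h(z)$ and $u=f_\delta(z)$, and integrate. ∎

For the dual bound, consider a bounded function $g$ and a vector $w\in\mathsf H$ such that

$$S=\nu(g\psi)+tw. \tag{11}$$

The pair $(h,\tilde r)$ is one solution. Subtracting the two equations and taking the inner product with $\tilde r$ gives $\nu((g-h)h)+t\langle w-\tilde r,\tilde r\rangle=0$. Thus

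$$\nu(g^2)+t\|w\|^2=\langle S,AS\rangle+\nu((g-h)^2)+t\|w-\tilde r\|^2. \tag{12}$$

Call a solution of (11) *admissible* if $\nu(g)=0$ and $\|g\|_\infty\le1/2$. For such a pair define

$$\overline W=\nu\big((1+g)\log(1+g)\big)+\tfrac t2\|w\|^2+\tfrac t2,$$

$$\mathcal E=\nu(g^4)+\nu(h^4)+\nu((g-h)^2)+t\|w-\tilde r\|^2.$$

**Lemma 4.5:** For an admissible pair,

$$\big|\overline W-Q_t+\tfrac16\nu(h^3)\big|\le K\mathcal E. \tag{13}$$

If $t(1-\|r\|^2)\ge0$, then $J(r)\le\overline W$. Moreover, with $y_r=f_r-\Lambda(r)$,

$$\|r-\tilde r\|_t^2+n\Lambda(r)^2\le K(1+\|y_r\|_\infty)\big(\overline W-J(r)\big)+K\mathcal E. \tag{14}$$

*Proof:* For $|g|\le1/2$ we have $(1+g)\log(1+g)=g+g^2/2-g^3/6+O(g^4)$. Also,

$$|g^3-h^3|\le\tfrac32|g-h|(g^2+h^2)\le K\big((g-h)^2+g^4+h^4\big).$$

Together with (12), these give (13).

Next put $u=y_r-\log(1+g)$. By (11), $J(r)=\nu((1+g)y_r)+t\langle r,w\rangle$. Since $\nu(e^{y_r})=\nu(1+g)=n$, we have $\nu((1+g)\varphi(u))=-\nu((1+g)u)$. Therefore

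$$\overline W-J(r)=\nu\big((1+g)\varphi(u)\big)+\tfrac t2\|r-w\|^2+\tfrac t2(1-\|r\|^2),$$

and each term is non-negative. The elementary inequality

$$\varphi(x)\ge x^2/(2+|x|),\qquad x\in\mathbb R, \tag{15}$$

shows that $\nu(u^2)+t\|r-w\|^2\le K(1+\|y_r\|_\infty)(\overline W-J(r))$.

The left side of (14) equals $\nu((y_r-h)^2)+t\|r-\tilde r\|^2$. So (14) follows from the triangle inequality and $|\log(1+g)-h|\le g^2+|g-h|$. ∎

### C. A bounded dual solution

On a large alphabet $h$ may well exceed $1/2$ somewhere, so $(h,\tilde r)$ need not be admissible. We build an admissible pair one observation at a time, and stop updating $g(z)$ once it becomes large. Freezing the coordinates of a martingale in this way is a device from discrepancy theory [19].

**Lemma 4.6:** There is an absolute constant $\epsilon_0\in(0,1/75]$ with the following property. If $t\ge B^2/\epsilon_0$ and $\theta(t)\le1$, then there is a sample-dependent admissible pair with $\mathsf E[\mathcal E]\le KB^2$.

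*Proof:* Put $\epsilon=B^2/t$, $g_0=0$ and $w_0=0$. For $0\le i<n$ define

$$\mathsf G_i=\{z:|g_i(z)|\le\tfrac18\},\qquad C_i=\nu(\mathbb I_{\mathsf G_i}\psi\otimes\psi),\qquad R_i=(C_i+t)^{-1},$$

$$e_i=\mathbb I_{\mathsf G_i}\langle\psi,R_iX_{i+1}\rangle,\qquad g_{i+1}=g_i+e_i,\qquad w_{i+1}=w_i+R_iX_{i+1}.$$

Then $\nu(e_i\psi)+tR_iX_{i+1}=X_{i+1}$, so $(g_n,w_n)$ solves (11). Since $|e_i|\le\epsilon$ and $e_i$ vanishes off $\mathsf G_i$, we have $|g_i|\le1/4$. The processes $g_i(z)$ and $w_i$ are martingales.

Let $a_i=\mathsf E\nu(g_i^4)$, which is finite and non-decreasing in $i$. Let $m_i=\nu(\mathsf G_i^c)$. Then

$$\mathsf Em_i\le8^4a_n,\qquad C_i\preceq C,\qquad\operatorname{tr}(C-C_i)\le B^2m_i. \tag{16}$$

The ordered eigenvalues of $C_i$ are dominated by those of $C$, and the differences sum to $\operatorname{tr}(C-C_i)$. On $[0,\infty)$, the function $x/(x+t)$ is increasing and $x/(x+t)^2$ is $t^{-2}$-Lipschitz. Writing $C=C_i+(C-C_i)$, we obtain

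$$\operatorname{tr}(CR_i)\le\operatorname{tr}(CA)+\epsilon m_i,\qquad\operatorname{tr}(C_iR_i^2)\le1+B^2m_i/t^2. \tag{17}$$

Put $\ell_i=\langle\psi,R_i\psi\rangle$. Using $\ell_i\le B\|R_i\psi\|$ on $\mathsf G_i$ and $\ell_i\le\epsilon$ elsewhere,

$$\nu(\ell_i^2)\le B^2+2\epsilon^2m_i. \tag{18}$$

We now bound $a_n$. Let $\mathsf E_i$ denote expectation given $Z_1,\dots,Z_i$. Then $n\mathsf E_i[e_i^2]\le\ell_i+b_i$, where

$$b_i=\mathbb I_{\mathsf G_i}\langle R_i\psi,(C-C_i)R_i\psi\rangle,\qquad\nu(b_i)=\operatorname{tr}\big(R_iC_iR_i(C-C_i)\big)\le\epsilon m_i.$$

We also have $e_i^2\le\ell_i(Z_{i+1})$ by Cauchy–Schwarz, and

$$\nu(e_i^2)+t\|R_iX_{i+1}\|^2=\ell_i(Z_{i+1}). \tag{19}$$

Hence $n\mathsf E_i\nu(e_i^4)\le\nu(\ell_i^2)$.

Apply the inequalities $(g+e)^4\le g^4+4g^3e+8g^2e^2+3e^4$ and $8g^2\ell\le g^4/2+32\ell^2$. The term linear in $e_i$ has mean zero, so (16) and (18) give

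$$\begin{aligned}n(a_{i+1}-a_i)&\le\mathsf E\big[8\nu(g_i^2\ell_i)+\tfrac12\nu(b_i)+3\nu(\ell_i^2)\big]\\&\le(\tfrac12+K\epsilon)a_n+35B^2.\end{aligned}$$

Averaging over $i$ gives $a_n\le(\frac12+K\epsilon)a_n+35B^2$. For $\epsilon_0$ small enough, $a_n\le KB^2$.

By orthogonality of martingale increments, (19) and (17),

$$\mathsf E[\nu(g_n^2)+t\|w_n\|^2]=\frac1n\sum_{i<n}\mathsf E\operatorname{tr}(CR_i)\le\operatorname{tr}(CA)+KB^2.$$

Since $\mathsf E\langle S,AS\rangle=\operatorname{tr}(CA)$, identity (12) shows that

$$\mathsf E[\nu((g_n-h)^2)+t\|w_n-\tilde r\|^2]\le KB^2.$$

Finally, take $g=g_n-\pi^0(g_n)$ and $w=w_n$. This pair is admissible because $\nu(\psi)=0$. Centering does not increase the $L^2(\nu)$ distance to $h$, and $\nu(g^4)\le16\nu(g_n^4)$. The remaining term $\mathsf E\nu(h^4)$ is at most $KB^2$ by Lemma 4.1 and (7). ∎

### D. Proof of Prop. 3.1

*1) Choice of $t$:* Let $\tau=n\lambda_n$. Then $\theta(\tau)\le1$, with equality if $\tau>0$. Thus $\tau=\tau\theta(\tau)=\sum_j\alpha_j(1-\alpha_j)$. With (7) and (9), this gives

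$$\mathsf EQ_\tau=d_1/2,\qquad|\operatorname{Var}Q_\tau-d_2/2|\le B^2/2. \tag{20}$$

Put $t_0=\max(105,1/\epsilon_0)(1+B^2)$. By continuity there is $t>\tau$ with

$$t(1-\theta(t))=t_0.$$

We use this $t$ for the rest of the proof. It satisfies $t\ge t_0$, $\sup\ell\le\epsilon_0$ and $\beta\le B^2$.

Since $\theta$ is decreasing,

$$0\le\mathsf E[Q_t-Q_\tau]=\tfrac12\int_\tau^t(1-\theta(s))\,ds\le t_0/2. \tag{21}$$

Let $\Delta=A_\tau-A_t$. For each eigenvalue $x$ of $C$,

$$\frac{2x^2(t-\tau)^2}{(x+\tau)^2(x+t)^2}\le(t-\tau)\Big(\frac x{(x+\tau)^2}-\frac x{(x+t)^2}\Big).$$

Summing gives $2\operatorname{tr}((C\Delta)^2)\le t_0$. As $0\preceq\Delta\preceq A_\tau$, (7) and (8) yield

$$\operatorname{Var}(Q_t-Q_\tau)\le(t_0+B^2)/4. \tag{22}$$

In view of (20)–(22), it suffices to show that the bounded random variable $Y=W-Q_t$ satisfies

$$|\mathsf EY|\le K(1+B^2),\qquad\operatorname{Var}Y\le K(1+B^3). \tag{23}$$

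*2) Upper bound on the mean:* Take the pair from Lemma 4.6. By (13) and Lemma 4.1, $|\mathsf E[\overline W-Q_t]|\le KB^2$. Since $W\le\overline W$, on writing $\zeta=(-\mathsf EY)_+$ we have

$$\mathsf EY\le KB^2,\qquad\mathsf E[\overline W-W]\le\zeta+KB^2. \tag{24}$$

*3) A lower bound with probability one half:* Put

$$\xi=\|\tilde r\|^2-\theta(t),\qquad M=\langle\tilde r,A\tilde r\rangle,\qquad\mu=\mathsf EM=\operatorname{tr}(CA^3)\in(0,1].$$

Note that $\mathsf E\xi=0$. We have $\operatorname{tr}(C^2A^4)\le\mu$ and $\operatorname{tr}(C^2A^6)\le\mu/t^2$. We also have $\langle\psi,A^2\psi\rangle^2\le\ell\,\langle\psi,A^3\psi\rangle$ and $\langle\psi,A^3\psi\rangle\le t^{-2}$. So (8) gives

$$\mathsf E\xi^2\le3\mu,\qquad\operatorname{Var}M\le3\mu/t^2. \tag{25}$$

By Markov's inequality, the following hold simultaneously with probability at least $7/10$:

$$\xi^2\le30\mu,\qquad(M-\mu)^2\le30\mu/t^2,\qquad M\le10\mu.$$

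On this event take $r=\tilde r+\delta$, with $\delta=-\xi A\tilde r/(2\mu)$. Then $\|\delta\|_t^2=\xi^2M/(4\mu^2)\le75$, so $\|f_\delta\|_\infty\le1$ by (6). Furthermore,

$$\big|\|r\|^2-\theta(t)\big|=\big|\xi(\mu-M)/\mu+\|\delta\|^2\big|\le105/t\le t_0/t.$$

Hence $0\le t(1-\|r\|^2)\le2t_0$, and in particular $r$ lies in the unit ball.

By Lemma 4.1, $V+|\nu(h^3)|\le K(1+B^2)$ with probability at least $4/5$. Lemma 4.4 now gives

$$\mathsf P\{Y\ge-K(1+B^2)\}\ge1/2. \tag{26}$$

*4) Variance in terms of the mean:* The concave continuous function $J$ attains its maximum over the unit ball at some $\hat r$. Now let $\delta=\hat r-\tilde r$. Since $\|y_{\hat r}\|_\infty\le2B$, (14) and (24) give

$$\mathsf E\|\delta\|_t^2\le K(1+B)(\zeta+B^2).$$

Let $T=\inf\{x\ge0:\widehat C\preceq2(C+t+x)\}$, so that

$$\langle\delta,(C+\widehat C)\delta\rangle\le3\|\delta\|_t^2+2T\|\delta\|^2.$$

Apply Lemma 4.2 at $t+x$ with $\epsilon=B^2/(t+x)$, and use $\varphi(u)\ge u^5/120$ for $u\ge0$. This gives $\mathsf P\{T>x\}\le\min(1,KB^8x^{-3})$, and hence $\mathsf ET^2\le KB^{16/3}$.

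By (25), $\mathsf E\|\tilde r\|^4\le4$, so $\mathsf E\|\delta\|^4\le K$. Cauchy–Schwarz gives $\mathsf E[T\|\delta\|^2]\le KB^{8/3}$. From Lemma 4.3 and Efron–Stein we conclude that

$$\operatorname{Var}Y\le K\big((1+B)\zeta+1+B^3\big). \tag{27}$$

*5) Conclusion:* Chebyshev's inequality and (26) give $\zeta\le K(1+B^2)+\sqrt{2\operatorname{Var}Y}$. Substituting (27) and solving for $\zeta$ yields $\zeta\le K(1+B^2)$. Then (24) and (27) give (23). ∎

### E. Proof of Prop. 3.3

Take $t=0$, $Y=W-Q_0$ and $\epsilon=\sup\ell=L/n\in[1/n,1]$. Then $\beta\le\epsilon d$ and $\mathsf EQ_0=d/2$. We have

$$0\le W\le nD(\Gamma^n\|\pi^0),\qquad0\le Q_0\le\tfrac n2\chi^2(\Gamma^n\|\pi^0),$$

so $|Y|\le n/p$ for every sample.

Let $\Omega=\{\|h\|_\infty\le1/2,\ \widehat C\preceq2C\}$. Bernstein's inequality gives $\mathsf P\{|h(z)|>1/2\}\le2e^{-1/(10\epsilon)}$ for each $z$. A union bound, Lemma 4.2 and $d\le|\mathsf Z|\le1/p$ then give

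$$\mathsf P(\Omega^c)\le Kp^{-1}e^{-1/(10\epsilon)}.$$

On $\Omega$ the pair $(h,\tilde r)$ is admissible, with $\mathcal E\le2V$. Lemma 4.4 with $\delta=0$ and Lemma 4.5 imply that on this event,

$$\overline W-J(\tilde r)\le KV,\qquad\big|Y+\tfrac16\nu(h^3)\big|\le KV. \tag{28}$$

By Lemma 4.1 and Cauchy–Schwarz, $\mathsf E[|\nu(h^3)|\mathbb I_{\Omega^c}]\le K(\beta+\mathsf P(\Omega^c))$. Combining this with (28), Lemma 4.1 and $|Y|\le n/p$, we get $|\mathsf EY|\le K(\beta+\rho)$. This proves (4).

For the variance, work on $\Omega$ and let $r$ satisfy $J(r)\ge J(\tilde r)$. Let $q$ denote the left side of (14). By (6) and $\epsilon\ge1/n$,

$$\|y_r\|_\infty\le\tfrac12+2\sqrt{\epsilon q}.$$

Thus (14) and (28) give $q\le K(1+\sqrt{\epsilon q})V$, and so $q\le K(V+\epsilon V^2)$. The set of such $r$ is therefore compact. A maximizer $\tilde r+\delta$ exists, and it satisfies

$$\langle\delta,(C+\widehat C)\delta\rangle\le K(V+\epsilon V^2).$$

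In the Efron–Stein inequality, use Lemma 4.3 on $\Omega$ and $|Y|\le n/p$ on its complement. With Lemma 4.1 this yields

$$\operatorname{Var}Y\le K(\beta+\epsilon\beta^2)+n(2n/p)^2\mathsf P(\Omega^c)\le K(\beta+\epsilon\beta^2+\rho).$$

Together with (9), this proves (5). ∎

### F. Proofs of the corollaries

Consider first a fixed kernel class of finite rank. For $\|r\|\le1$, (15) gives

$$\Lambda(r)=\pi^0(\varphi(y_r))\ge\frac{\langle r,\Sigma r\rangle}{2+2B}.$$

It follows that $0\le W\le(1+B)Q_0$ and that the maximizer is $O_P(n^{-1/2})$. The vector $C^{-1}S$ is of the same order. Since $\Lambda(r)=\frac12\langle r,\Sigma r\rangle+O(\|r\|^3)$, we obtain $W-Q_0\to0$ in probability. The fourth moment of $Q_0$ is bounded in $n$, so the convergence also holds in $L^2$. Now (1) follows from (9), because $\beta=O(1/n)$.

In infinite rank, $\lambda_n\to0$. Each $\alpha_j$ tends to one, so $d_2\to\infty$. The remaining moment statements of Cor. 3.2 follow from Prop. 3.1. Those of Cor. 3.4 follow from Prop. 3.3, since $\rho\to0$, and since $d^5/n^3=o(d)$ when $d=o(n^{3/4})$.

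It remains to prove the two normal limits. Write $d_2=d$ in the linear case, and take $t$ as in the corresponding proof above. In both cases $\operatorname{Var}Y+\beta=o(d_2)$. The diagonal part of $Q_t$ has variance at most $\beta/4$. Hence

$$W-\mathsf EW=\sum_{i<j}k_{ij}+o_{L^2}(\sqrt{d_2}),\qquad k_{ij}=k(Z_i,Z_j),$$

and the sum has variance asymptotic to $d_2/2$.

By de Jong's theorem [20, Prop. 3.2], such a degenerate sum is asymptotically normal provided that each of

$$n^2\mathsf E[k_{12}^4],\qquad n^3\mathsf E[k_{12}^2k_{13}^2],\qquad n^4\mathsf E[k_{12}k_{23}k_{34}k_{41}]$$

is of smaller order than its squared variance. The first two are at most $\beta$, by (6) and (10). The third equals $\operatorname{tr}((CA)^4)\le d_2$. All three are $o(d_2^2)$. For a fixed kernel class, (2) allows us to replace $\mathsf EW$ by $d_1/2$. ∎

### G. Proof of Prop. 3.5

*1) Bias:* Let $\pi^0$ be uniform on $4n+1$ letters. Let $\psi(z)$ be the centered indicator vector of $z$, multiplied by $2\sqrt{4n+1}$. Then $\Sigma$ has eigenvalue $4$ with multiplicity $4n$. Hence $\lambda_n=0$, $d_1=4n$ and $B^2=16n$.

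Using $U\le D\le\log(1+\chi^2)$ and Jensen's inequality,

$$\mathsf EW\le n\log\big(1+\mathsf E\chi^2(\Gamma^n\|\pi^0)\big)=n\log5.$$

So $d_1/2-\mathsf EW\ge(2-\log5)B^2/16$, which proves (i).

*2) A model with excess variance:* As in the Neyman–Scott problem [21], fitting many parameters will bias one common parameter. We attach that parameter to a rare letter, so that $W$ becomes sensitive to the count of this letter.

Let $n$ be large, and put $m=d-1$, $s=n/(2m)$ and $\eta=1/28$. Note that $s\to\infty$. The alphabet consists of two letters $\mathsf a,\mathsf o$ and $m$ *cells* $\{(j,+),(j,-)\}$, with

$$\pi^0(j,\pm)=\frac1{4m},\qquad\pi^0(\mathsf a)=\frac{\eta m}{n^{3/2}},\qquad\pi^0(\mathsf o)=\tfrac12-\pi^0(\mathsf a).$$

We work with uncentered features, which give the same statistic. For $1\le j\le m$, let $\psi_j(j,\pm)=\pm1$, with $\psi_j=0$ elsewhere. Let $\psi_0$ equal $1$ at $\mathsf a$, $0$ at $\mathsf o$, and $n^{-1/2}$ on the cells.

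The covariance is diagonal, with $\operatorname{Var}\psi_j=1/(2m)$ for $j\ge1$ and $\operatorname{Var}\psi_0\ge\pi^0(\mathsf a)/3$. Since $1/\pi^0(\mathsf a)=o(m)$, we have $L=O(d)$ and $1/p=O(d)$.

Let $N$ count the observations in cells, and let $N_{\mathsf a}$ count those equal to $\mathsf a$. Put $S_j=\sum_i\psi_j(Z_i)$ and $q_j=S_j^2/s^2$ for $j\ge1$. Let $\Omega$ be the event

$$|N-ms|\le\eta m,\qquad\Big|\frac sm\sum_jq_j-1\Big|\le\eta,\qquad\frac sm\sum_jq_j^2\le\eta.$$

Its probability tends to one. Indeed, $\operatorname{Var}N\le n$ and $\mathsf ES_j^2=s$. By (8), $\operatorname{Var}\sum_jS_j^2\le2ms^2+n$. Finally, $\mathsf ES_j^4\le3s^2+s$.

*3) The maximizer:* Suppose that $\Omega$ holds and $1\le N_{\mathsf a}\le2\nu(\mathsf a)$, where $\nu(\mathsf a)=\eta m/\sqrt n$. Then both $\mathsf a$ and $\mathsf o$ are observed. The open segment between their feature vectors lies in the interior of the convex hull of $\psi(\mathsf Z)$. The empirical feature mean is therefore interior, and an unconstrained maximizer $\hat r$ exists.

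Put $\hat\nu=e^{f_{\hat r}-\Lambda(\hat r)}\nu$, $y=e^{-\Lambda(\hat r)}$ and $x=ye^{\hat r_0/\sqrt n}$. The first-order condition for $r_j$ is $sx\sinh\hat r_j=S_j$. So the cells have total $\hat\nu$-mass $msF(x)$, where

$$F(x)=\frac1m\sum_j\sqrt{x^2+q_j}.$$

The first-order condition for $r_0$ and the normalization read

$$msF(x)+\sqrt n\,\hat\nu(\mathsf a)=N+\sqrt nN_{\mathsf a}\in[ms-\eta m,\ ms+3\eta m], \tag{29}$$

$$msF(x)+\hat\nu(\mathsf a)+y\nu(\mathsf o)=2ms. \tag{30}$$

They imply $F(x)\le1+3\eta/s$ and $y\ge1-3\eta/s$.

On the other hand, $\sqrt{1+q}\ge1+q/2-q^2/8$ gives $F(1)\ge1+(\frac12-\eta)/s$. Since $F$ is increasing and 1-Lipschitz, $x\le1-(\frac12-4\eta)/s$. Hence $x/y\le1-1/(4s)$, and

$$\hat r_0=\sqrt n\log(x/y)\le-\frac m{2\sqrt n}. \tag{31}$$

We also need a bound on $\|\hat r\|$. By (30), $y\le3$, and so (31) gives $\sqrt n\,\hat\nu(\mathsf a)\le3\eta m$. Then (29) gives $F(x)\ge1-4\eta/s$. Jensen's inequality gives $F(x)^2\le x^2+2/s$, so $x\ge1-K/s$. From (30), $y\le1+K/s$. Consequently,

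$$|\hat r_0|\le Km/\sqrt n,\qquad\sum_{j\ge1}\hat r_j^2\le\sum_jq_j/x^2\le Km^2/n.$$

Thus $\|\hat r\|\le R:=K_1m/\sqrt n$ for an absolute constant $K_1$.

*4) Variance:* Let $W$ be either the unconstrained statistic or the statistic restricted to $\|r\|\le R$. Under the conditions of step 3, $\hat r$ is a maximizer for both.

Condition on the sample with $\mathsf a$ and $\mathsf o$ merged into one letter. This determines $\Omega$, and makes $W$ a function of $N_{\mathsf a}$ alone. Changing one $\mathsf a$ to $\mathsf o$ changes $J(\hat r)$ by $-\hat r_0$. By (31), on $\Omega$ this function therefore decreases by at least $m/(2\sqrt n)$ at each integer step in $[0,2\nu(\mathsf a)]$.

The conditional law of $N_{\mathsf a}$ is binomial with parameters $n-N$ and $2\pi^0(\mathsf a)$. Uniformly on $\Omega$, its mean and variance are asymptotic to $\nu(\mathsf a)\to\infty$. Take two conditionally independent copies. By the central limit theorem, with probability bounded away from zero they both lie in $[0,2\nu(\mathsf a)]$ and differ by at least $\sqrt{\nu(\mathsf a)}$.

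On $\Omega$, the conditional variance of $W$ is thus at least a constant times $\nu(\mathsf a)m^2/n$. It follows that $\operatorname{Var}W\ge c\,d^3/n^{3/2}$, which proves (ii).

The restricted statistic is that of a kernel class with $B\asymp R\asymp d/\sqrt n\to\infty$. Its variance is at least a constant times $B^3$, whereas $d_2\le d=o(B^3)$. This proves (iii). ∎

## V. CONCLUSIONS

For a ball of a bounded kernel, the covariance spectrum determines the null mean and standard deviation of $nU$, up to an additive error that depends only on $B$. For linear classes under the conditions of Cor. 3.4, the bias law holds nearly up to dimension $n$, while the variance law can fail beyond dimension $n^{3/4}$.

Several questions remain open:

(i) The absolute constants have not been optimized. Usable numerical values would turn Prop. 3.1 into a finite-sample rule for setting thresholds.

(ii) The proof of Prop. 3.1 relies on the geometry of a Hilbert ball. It does not cover other convex classes, such as the convex hull of kernel sections suggested in [1].

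(iii) Dependent observations, and the behavior of the statistic under alternatives, are not treated here.
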